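\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Sel}{\mathcal{S}}
\newcommand{\FCR}{\mathrm{FCR}}
\newcommand{\FCP}{\mathrm{FCP}}
\newcommand{\eps}{\varepsilon}

\title{Confidence Intervals for Many Selection Rules at Once:\\
A $\log\log N$ Law for the False Coverage Rate of Normal Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods that control the false coverage rate (FCR) usually tailor the intervals to one selection. Published intervals, however, are selected again by their readers, each in a different way, and the guarantee is then lost. We ask for a single sequence of intervals that controls the FCR under every rule in a known list of $N$ selection rules, for every fixed sequence of parameters.

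For independent $N(\theta_t,1)$ observations we give an explicit randomized online procedure that does this at all times. The rules may depend arbitrarily on present and past observations and intervals. At a fixed FCR level, the average half-length is at most $(1+o(1))\sqrt{2\log\log N}$ as $N\to\infty$, on every sample path and at every horizon. By contrast, widening the usual intervals on the basis of selection decisions alone costs at least order $\sqrt{\log N}$ over long horizons. We then let the rules inspect all $T$ estimates and intervals before selecting. Provided that they see the estimates only after a vanishing random perturbation, a nonconstructive argument gives average half-length $(1+o(1))\sqrt{(8/3)\log\log N}$. Both constants, $2$ and $8/3$, are minimax optimal when $(\log N)^2\le T\le\sqrt N$. Finally, for any countable list of online rules, intervals of bounded average length keep the long-run false coverage proportion at or below the nominal level under every listed rule that selects infinitely often.
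\end{abstract}

\section{Introduction}\label{sec:intro}

The person who builds a confidence interval (CI) is seldom the last one to select it. Imagine a group that runs one experiment a day, summarizes experiment $t$ by $X_t\sim N(\theta_t,1)$, and posts an interval $I_t$ on a shared page. The engineers act on the intervals that lie above zero. The finance office acts on those that lie above a cost, which it revises in the light of earlier results. An auditor looks only at intervals that conflict with those of the previous month. Each reader would like most of the intervals that \emph{she} uses to cover their parameters, but there is only one page.

For one reader, the relevant error is the false coverage rate of \citet{BY05}, whose online theory was started by \citet{WR19}. They compare conditional intervals \citep{WFB13,FST14} with LORD-CI, which sets the level of a marginal interval from past selection decisions. LORD-CI controls the FCR for monotone rules that depend on the past only through those decisions. The e-BY and e-LOND-CI procedures \citep{XWR22,XR23} remove these restrictions, and also the assumption of independence, by using intervals based on e-values. All of these methods fit the intervals to one selection, so different readers need different intervals. Section~6.2 of \citet{WR19} shows what can happen otherwise. A second party discards the conditional intervals that cross zero, coverage among the survivors collapses, and adjusting them again invites another round of discarding.

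The established protection against an unknown selection is simultaneous coverage \citep{Berk13}. If \emph{every} rule must be allowed, nothing less will do, because one possible rule selects exactly the intervals that miss. For $T$ normal means the usual simultaneous intervals have half-length about $\sqrt{2\log T}$, which is unbounded in the online setting. It is therefore natural to allow a large list of $N$ rules, and to ask how the necessary length grows with $N$.

\smallskip
A Bonferroni argument suggests dividing the level by $N$, for a half-length near $\sqrt{2\log N}$. Over long horizons this is indeed unavoidable for algorithms that, like LORD-CI, set the width of a centered interval from the decisions alone. We show that a statistician who can evaluate the rules on hypothetical data need only divide the level by about $\log N$. For independent normal observations with unit variance, and a fixed FCR level, our results are as follows.
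\begin{enumerate}
\item Against $N$ online rules, an explicit procedure has average half-length at most $(1+o(1))\sqrt{2\log\log N}$. The rules need not be monotone and may depend on the intervals. The parameters are arbitrary and are never revealed.
\item Against $N$ rules that select with hindsight, there is a procedure with average half-length at most $(1+o(1))\sqrt{(8/3)\log\log N}$. Here the rules see slightly perturbed estimates in place of the raw ones, and the proof is not constructive.
\item Neither constant can be improved when $(\log N)^2\le T\le\sqrt N$. Hindsight costs more because a rule that sees all the data can act as the decoder of an error-correcting code.
\end{enumerate}
Thus protection against all online rules that can be described in $b$ bits, in a fixed language, costs a half-length of order $\sqrt{\log b}$.

Several other lines of work are related. Locally simultaneous inference \citep{ZF22} and filter-aware testing \citep{KSB23} adapt to a specified selection or filter. The stable error rates of \citet{R26} concern an average over analyses, whereas we constrain each selection separately. Closest in spirit are calibration against many checking rules \citep{SSV03} and multivalid prediction intervals \citep{Gupta21}. Those methods, like the online selective conformal method of \citet{Humbert25}, correct themselves after seeing the true outcome, which for a parameter never arrives. Posterior intervals are immune to selection on the data when the prior is correct \citep{Dawid94}. Our results measure the cost of a similar immunity for fixed parameters.

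Our online construction borrows the wealth accounting of \citet{FS08}, exponential weights for experts that are active only part of the time \citep{FSSW97}, and randomization between neighboring forecasts \citep{Foster99,Gupta21}. The offline proof uses the information--MMSE identity of \citet{GSV05}, averaged over a small random perturbation in the manner of \citet{Montanari08}. Selection on noisy data is familiar from \citet{TT18}.

\smallskip
Section~\ref{sec:setup} defines the problem and states the main theorem. Section~\ref{sec:decisions} treats algorithms that use decisions alone. Section~\ref{sec:decoy} develops the online procedure, Section~\ref{sec:offline} handles selection with hindsight, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:discussion} describes what remains open.

\section{Problem Setup}\label{sec:setup}

The parameters $\theta_1,\theta_2,\dots$ are fixed and unknown. The observations $X_1,X_2,\dots$ are independent, and $X_t$ has law $P_t$. In the \emph{normal model}, $P_t=N(\theta_t,1)$ with $\theta_t\in\R$. We write $\varphi$ for the standard normal density, $z_p$ for its upper $p$-quantile, and $[T]=\{1,\dots,T\}$. Logarithms are natural and all maps are measurable.

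The statistician publishes a confidence set $I_t$ for every $t$. An \emph{online procedure} computes $I_t$ from $X_1,\dots,X_t$ and independent random numbers $U_1,\dots,U_t$. Let $\G_t$ be the $\sigma$-field that these variables generate. An \emph{online selection rule} makes decisions $S_t\in\{0,1\}$, where $S_t$ is any function of $(X_1,I_1,\dots,X_t,I_t)$. We write
\[
S_t=\Sel_t(X_t,I_t),
\]
where the function $\Sel_t$ is determined by the past. We are given a finite or countable list of rules, indexed by $k$. The statistician knows the list and can evaluate $\Sel^k_t$ at any argument.

For selection with hindsight we use the normal model with a finite horizon $T$ and a \emph{perturbation size} $\eta\in[0,1)$. Draw $\Gamma$ uniformly from $[1-\eta,1]$ and a standard normal vector $Z'$, independently of each other and of $X=(X_1,\dots,X_T)$, and release
\begin{equation}\label{eq:jitter}
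Y=X+\sqrt{1/\Gamma-1}\,Z'.
\end{equation}
Given $\Gamma$, the $Y_t$ are independent $N(\theta_t,1/\Gamma)$. An \emph{offline procedure} computes $I_1,\dots,I_T$ from $(X,Y,\Gamma)$ and independent random numbers. An \emph{offline selection rule} is any map from $(Y,\Gamma,I_1,\dots,I_T)$ to decisions $(S_1,\dots,S_T)$. Examples are taking the ten largest lower endpoints, or applying a multiple testing procedure to $Y$.

\subsection{Error metrics}

For rule $k$ let $V^k_t=S^k_t\one\{\theta_t\notin I_t\}$ and $R^k_T=\sum_{t\le T}S^k_t$. Its false coverage proportion and rate are
\[
\FCP_k(T)=\frac{\sum_{t\le T}V^k_t}{R^k_T\vee1},\qquad \FCR_k(T)=\E[\FCP_k(T)].
\]
Online we will bound the larger quantity $\E[\sup_T\FCP_k(T)]$, so that a reader may stop at any time she likes. The analogous criterion for testing was studied by \citet{XR22}.

\subsection{Main objective}

Fix $\alpha\in(0,1)$ and consider the normal model. Let $\ell_{\rm on}(N,T)$ be the infimum of the numbers $\ell$ with the following property. For every list of $N$ online rules there is an online procedure, reporting intervals, such that for every $\theta\in\R^T$,
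\begin{equation}\label{eq:objective}
\max_{k\le N}\FCR_k(T)\le\alpha
\qquad\text{and}\qquad
\frac1T\sum_{t\le T}\frac{|I_t|}{2}\le\ell\quad\text{almost surely}.
\end{equation}
Here $|I_t|$ is the length of $I_t$, which need not be centered at $X_t$. Define $\ell_{\rm off}(N,T,\eta)$ in the same way, with offline rules and procedures.

\begin{theorem}\label{thm:main}
In the normal model, fix $\alpha\in(0,1)$. Let $N\to\infty$ with $(\log N)^2\le T\le\sqrt N$, and let $\eta=1/\log\log N$. Then
\[
\ell_{\rm on}(N,T)=(1+o(1))\sqrt{2\log\log N},
\qquad
\ell_{\rm off}(N,T,\eta)=(1+o(1))\sqrt{\tfrac83\log\log N}.
\]
Both upper bounds hold uniformly over all $T\ge1$, and the online procedure does not need to know $T$.
\end{theorem}

The upper bounds follow from Corollary~\ref{cor:normal} and Theorem~\ref{thm:offline}. The lower bounds are Theorem~\ref{thm:lower}.

\section{Methods based on the decisions alone}\label{sec:decisions}

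An obvious plan is to run a copy of LORD-CI or e-LOND-CI for each rule and to combine the resulting levels. With symmetric normal intervals, every such plan is covered by the next result.

\begin{proposition}\label{prop:decisions}
In the normal model, let $N\ge2$. Suppose that an algorithm publishes $X_t\pm H_t$, where $H_t$ depends only on the decisions $(S^k_u)_{k\le N,\,u\le t}$ and on independent randomness. Suppose that $\max_k\FCR_k(T)\le\alpha$ at $\theta=0$ for every list of $N$ rules that depend on the current observation alone. Then for some such list, at $\theta=0$,
\[
\frac1T\sum_{t\le T}\Pr\{H_t\le z_{1/(2N)}\}\le\alpha+\sqrt{N/T}.
\]
\end{proposition}

\begin{proof}
Write $z=z_{1/(2N)}$. For each $k$, form a list by partitioning $\R$ into $N$ cells of standard normal probability $1/N$, with cell number $k$ equal to $\{|x|>z\}$. Rule $j$ selects when $X_t$ lies in cell $j$. Under each of these $N$ lists, the indices of the selecting rules are independent and uniform on $[N]$. Hence the decisions and half-lengths have the same joint law under all the lists.

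Let $F_k$ be the proportion of the selections of rule $k$ at which $H_t\le z$. Under list $k$ each of these is an error, so $\E F_k\le\alpha$ under the common law. The left side of the claim equals
\[
\sum_k\E\Big[F_k\frac{R^k_T}{T}\Big]\le\sum_k\Big(\frac{\alpha}{N}+\E\Big|\frac{R^k_T}{T}-\frac1N\Big|\Big)\le\alpha+\sqrt{N/T}.\qedhere
\]
\end{proof}

Since $z_{1/(2N)}\sim\sqrt{2\log N}$, such algorithms pay the Bonferroni price when $T$ is much larger than $N$. The decisions do not reveal which rule is selecting the extreme errors. To do better, we will ask what each rule would have done with nearby data.

\section{Charging for hypothetical selections: the Decoy-CI procedure}\label{sec:decoy}

\subsection{Marginal intervals with a decoy}

Let $\I_t(x,a)$ be a confidence set for $\theta_t$ at level $a\in(0,1]$. Let $K_t$ be a known Markov kernel on the sample space. A draw from $K_t(X_t,\cdot)$, which we call a decoy, has law $P_tK_t$.

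\begin{definition}
The pair $(\I_t,K_t)$ has the \emph{decoy property} if, for every set $A$ and every $a\in(0,1]$,
\begin{equation}\label{eq:decoy}
P_t\{x\in A:\theta_t\notin\I_t(x,a)\}\le a\,(P_tK_t)(A).
\end{equation}
\end{definition}

When $A$ is the whole space this is ordinary marginal coverage. In general it says that the chance of an error inside $A$ is at most $a$ times the chance that a decoy lands in $A$. The second chance can be estimated without bias. Here are three ways to obtain \eqref{eq:decoy}.

\begin{enumerate}
\item \emph{A dominated model.} Suppose that under $\vartheta$ the observation and the decoy have densities $p_\vartheta$ and $q_\vartheta$. For a target $\theta(\vartheta)$, take $\I(x,a)=\{\theta(\vartheta):a\,q_\vartheta(x)\le p_\vartheta(x)\}$. An error implies $p_\vartheta(x)<a\,q_\vartheta(x)$ at the true $\vartheta$, which gives \eqref{eq:decoy}. This is an e-value interval in the sense of \citet{XWR22}.

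\item \emph{The normal model.} With $K(x,\cdot)=N(x,\tau^2)$, the first construction gives the normal mixture interval of \citet{Robbins70}:
\begin{equation}\label{eq:normalCI}
\I(x,a)=[x-r(a),\,x+r(a)],\qquad r(a)^2=(1+\tau^{-2})\log\frac{1+\tau^2}{a^2}.
\end{equation}

\item \emph{A rounded estimate with a tail bound.} Suppose that $X$ is integer valued, and that all we know is $\Pr\{|X-\theta|\ge u\}\le2e^{-u^2/(2\sigma^2)}$ for $u\ge0$. Let the decoy add an independent integer $j$ with probability $\lambda(|j|)$, where $\lambda(u)\propto(1+u)^{-2}$. Since $\Pr\{|X-\theta|\le2\sigma\}\ge1/2$, the decoy equals $x$ with probability at least $\lambda(|x-\theta|+2\sigma)/2$. So \eqref{eq:decoy} holds for the closed interval around $x$ of half-length $\sup\{u\ge0:4e^{-u^2/(2\sigma^2)}>a\lambda(u+2\sigma)\}$. This is asymptotic to $\sigma\sqrt{2\log(1/a)}$ as $a\to0$.
\end{enumerate}

\subsection{An explicit algorithm}

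Each rule has a wealth. It pays for the decoys that it would select, and it earns from the real observations that it selects. An interval is widened when the rules that would select it are poor. To make this precise, define for $w>0$
\[
\Psi(w)=\begin{cases}e^{16/w-4},&w<4,\\ e^{4-w},&w\ge4,\end{cases}
\qquad b(w)=\max\{1,16/w^2\},\qquad \psi(w)=-\Psi'(w)=b(w)\Psi(w).
\]
The function $\Psi$ is decreasing and convex. Its exponential tail produces the logarithmic dependence on the list, and its pole at zero keeps every wealth positive.

\begin{definition}[Decoy-CI procedure]
Fix a base level $\eps\in(0,1)$ and weights $\pi_k\in(0,1]$ with $B=\sum_k\pi_k<\infty$. Set $W^k_0=4+\log(1/\pi_k)$. At time $t$, abbreviate $\Sel^k_t[x,j]=\Sel^k_t(x,\I_t(x,\eps/j))$ for $j=1,2,\dots$, and do the following.
\begin{enumerate}
\item Define
\[
Q_t(x,j)=\sum_k\psi(W^k_{t-1})\,\Sel^k_t[x,j],\qquad j^*(x)=\min\{j\ge1:Q_t(x,j)\le j\}.
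\]
If $j^*(x)=1$, let $\nu_t(\cdot\mid x)$ be the point mass at $1$. Otherwise let it be the distribution on $\{j^*(x)-1,j^*(x)\}$ under which $Q_t(x,j)/j$ has mean one.
\item Observe $X_t$, draw $J_t\sim\nu_t(\cdot\mid X_t)$, and publish $I_t=\I_t(X_t,\eps/J_t)$.
\item Update $W^k_t=W^k_{t-1}-c^k_t+s^k_t$, where
\[
c^k_t=\int\sum_j\nu_t(j\mid x)\,\frac{\Sel^k_t[x,j]}{j}\,K_t(X_t,dx),
\qquad
s^k_t=\sum_j\nu_t(j\mid X_t)\,\Sel^k_t[X_t,j].
\]
\end{enumerate}
\end{definition}

The distribution in step~1 exists because $Q_t(x,j)/j$ exceeds one at $j^*-1$ and is at most one at $j^*$. The randomization resolves a circularity: the level depends on which rules select, and their decisions depend on the level.

\subsection{The levels stay large}

Write $\log_+z=\max\{\log z,0\}$ and $\chi(z)=z/(1+\frac14\log_+z)^2$ for $z\ge0$. The function $\chi$ is increasing and $\chi(1)=1$. It is also countably subadditive, because $\chi(z)/z$ is nonincreasing.

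\begin{theorem}\label{thm:levels}
For every list of online rules and every data sequence, Decoy-CI is well defined, all wealths stay positive, and
\begin{equation}\label{eq:levels}
\sum_{t\le T}\chi(J_t)\le7T+2B\qquad\text{for all }T.
\end{equation}
Consequently, for every nonempty $A\subseteq[T]$ and every $y\ge\log\{(7T+2B)/|A|\}$,
\begin{equation}\label{eq:geomean}
\frac1{|A|}\sum_{t\in A}\log J_t\le y+2\log(1+y/2).
\end{equation}
\end{theorem}

\begin{proof}
Let $\Phi_t=\sum_k\Psi(W^k_t)$, so that $\Phi_0=B$. Suppose that the wealths at time $t-1$ are positive and $\Phi_{t-1}<\infty$, and write $\psi_k=\psi(W^k_{t-1})$. Only finitely many wealths are below $4$, so $\sum_k\psi_k<\infty$ and $j^*(x)$ is finite.

For every $x$, the mean of $Q_t(x,j)/j$ under $\nu_t(\cdot\mid x)$ is at most one, and the mean of $Q_t(x,j)$ is at least $j^*(x)-1$. Therefore
\[
\sum_k\psi_kc^k_t\le1,\qquad \sum_k\psi_ks^k_t\ge J_t-1.
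\]
In particular $c^k_t\le\min\{1,1/\psi_k\}$, so Lemma~\ref{lem:barrier} below applies to every rule. It shows that the new wealths are positive. Summing its inequality over $k$ and using subadditivity gives
\[
\Phi_t\le\Phi_{t-1}+3-\tfrac12\chi(J_t-1)\le\Phi_{t-1}+\tfrac72-\tfrac12\chi(J_t).
\]
This completes the induction, and \eqref{eq:levels} follows because $\Phi_T\ge0$.

Let $u$ be the left side of \eqref{eq:geomean}. Two applications of Jensen's inequality give
\[
u-2\log(1+u/4)\le\frac1{|A|}\sum_{t\in A}\log\chi(J_t)\le y.
\]
The left side is at least $u/2$, so $u\le2y$. Substituting this bound into the logarithm proves \eqref{eq:geomean}.
\end{proof}

\begin{lemma}\label{lem:barrier}
Let $w>0$, $0\le c\le\min\{1,1/\psi(w)\}$ and $0\le s\le1$. Then $c\le w/4$ and
\[
\Psi(w-c+s)\le\Psi(w)+3c\,\psi(w)-\tfrac12\chi\big(s\,\psi(w)\big).
\]
\end{lemma}

\begin{proof}
Write $b=b(w)$. If $w\ge4$ then $b=1$, and if $w<4$ then $\psi(w)\ge b$. In both cases $c\le1/b\le w/4$. Put $s'=\min\{s,1/b\}\le w/4$. Since $-(\log\Psi)'(v)=b(v)$ and $v^2b(v)$ is nondecreasing,
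\[
\log\frac{\Psi(w-c)}{\Psi(w)}\le\int_{w-c}^w\frac{bw^2}{v^2}\,dv\le\frac43bc,
\qquad
\log\frac{\Psi(w)}{\Psi(w+s)}\ge\int_w^{w+s'}\frac{bw^2}{v^2}\,dv\ge\frac45bs'.
\]
For $u\in[0,1]$ we have $e^{4u/3}-1\le3u$ and $1-e^{-4u/5}\ge u/2$. Hence, with $z=s\psi(w)$,
\[
\Psi(w-c)-\Psi(w)\le3c\,\psi(w),\qquad \Psi(w)-\Psi(w+s)\ge\tfrac12\min\{z,\Psi(w)\}.
\]
The minimum is at least $\chi(z)$. Indeed, $z\ge\chi(z)$ always. If $\Psi(w)\le z$, then $b=(1+\frac14\log_+\Psi(w))^2\le(1+\frac14\log_+z)^2$, so $\Psi(w)=\psi(w)/b\ge\chi(z)$. Finally, convexity gives $\Psi(w-c+s)-\Psi(w+s)\le\Psi(w-c)-\Psi(w)$, and the claim follows.
\end{proof}

\subsection{FCR control for every rule in the list}

\begin{theorem}\label{thm:fcr}
Suppose that the observations are independent and that \eqref{eq:decoy} holds for all $t$. Then for every online rule $k$ in the list, Decoy-CI satisfies
\begin{equation}\label{eq:fcr}
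\E\Big[\sup_T\FCP_k(T)\Big]\le\eps\Big(16+\log\frac1{\eps\pi_k}\Big).
\end{equation}
Moreover, $\limsup_T\FCP_k(T)\le\eps$ almost surely on the event that rule $k$ selects infinitely often.
\end{theorem}

\begin{proof}
Drop the index $k$ and put $w=W_0$. The decoy property extends from indicators to nonnegative functions. Given $\G_{t-1}$, apply it at level $\eps/j$ to $x\mapsto\nu_t(j\mid x)\Sel_t[x,j]$ and sum over $j$. Together with the definition of $s_t$, this gives
\begin{equation}\label{eq:onestep}
\E[V_t\mid\G_{t-1}]\le\eps\,\E[c_t\mid\G_{t-1}],\qquad \E[S_t\mid\G_{t-1}]=\E[s_t\mid\G_{t-1}].
\end{equation}
Positivity of the wealth means that
\begin{equation}\label{eq:invariant}
\sum_{t\le T}c_t\le w+\sum_{t\le T}s_t\qquad\text{for all }T.
\end{equation}
For $m\ge1$ let $\sum^{(m)}$ denote summation over the times $t$ with $R_{t-1}<m$. These times form a predictable initial segment that contains at most $m$ selections. So \eqref{eq:onestep} and \eqref{eq:invariant} imply
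\begin{equation}\label{eq:counts}
\E\sum\nolimits^{(m)}s_t=\E\sum\nolimits^{(m)}S_t\le m,\qquad
\E\sum\nolimits^{(m)}c_t\le w+m,\qquad
\E\sum\nolimits^{(m)}V_t\le\eps(w+m).
\end{equation}
We will twice use the following consequence of summation by parts. If $D_t\ge0$ and $\E\sum^{(m)}D_t\le C(w+m)$ for all $m\ge1$, and if $\beta_j$ is nonincreasing with limit zero, then
\begin{equation}\label{eq:abel}
\E\sum_t\beta_{R_{t-1}+1}D_t\le C\Big(w\beta_1+\sum_j\beta_j\Big).
\end{equation}
Let $n=\lceil1/\eps\rceil$.

\emph{The first $n$ selections.} Whenever $R_T\le n$, we have $\FCP(T)\le\sum^{(n)}V_t/(R_{t-1}+1)$. By \eqref{eq:abel} with $\beta_j=\one\{j\le n\}/j$,
\begin{equation}\label{eq:early}
\E\Big[\sup_{T:R_T\le n}\FCP(T)\Big]\le\eps\,(w+1+\log n)\le\eps\,\big(w+2+\log(1/\eps)\big).
\end{equation}

\emph{Later selections.} Let $\xi_t=V_t+\eps(s_t-S_t-c_t)$ and $d_t=\xi_t-\E[\xi_t\mid\G_{t-1}]$. By \eqref{eq:onestep}, $d_t\ge\xi_t$. Hence, by \eqref{eq:invariant},
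\begin{equation}\label{eq:decomp}
\sum_{t\le T}V_t\le\eps(R_T+w)+\sum_{t\le T}d_t.
\end{equation}
If $V_t=1$, then $S_t=1$ and $|\xi_t|\le1$. If $V_t=0$, then $|\xi_t|\le\eps\min\{2,s_t+S_t+c_t\}$. So $\xi_t^2\le V_t+2\eps^2(s_t+S_t+c_t)$, and \eqref{eq:counts} gives
\[
\E\sum\nolimits^{(m)}d_t^2\le\eps(1+6\eps)(w+m).
\]
Put $n_t=(R_{t-1}+1)\vee n$, which is predictable and nondecreasing. By \eqref{eq:abel} with $\beta_j=(j\vee n)^{-2}$, the martingale $M_T=\sum_{t\le T}d_t/n_t$ satisfies
\begin{equation}\label{eq:L2}
\sup_T\E M_T^2\le\eps(1+6\eps)\Big(\frac{w}{n^2}+\frac2n\Big).
\end{equation}
It therefore converges almost surely. On $\{R_T\to\infty\}$, Kronecker's lemma gives $\sum_{t\le T}d_t=o(R_T)$, and \eqref{eq:decomp} proves the last assertion of the theorem.

To prove \eqref{eq:fcr} we may assume that its right side is below one. Then $\eps<1/18$ and $w\le1/\eps\le n$, so \eqref{eq:L2} is at most $4\eps^2$. By Doob's inequality, $M^*=\sup_T|M_T|$ has $\E M^*\le4\eps$. Summation by parts gives $\sum_{t\le T}d_t\le2n_TM^*$. At a selection time $T$ with $R_T>n$ we have $n_T=R_T$, so \eqref{eq:decomp} gives $\FCP(T)\le2\eps+2M^*$. The FCP changes only at selection times, so
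\[
\E\Big[\sup_{T:R_T>n}\FCP(T)\Big]\le10\eps,
\]
where an empty supremum is zero. Add \eqref{eq:early} and substitute $w=4+\log(1/\pi_k)$.
\end{proof}

\subsection{Normal means, repeated selection and signs}

\begin{corollary}\label{cor:normal}
In the normal model, run Decoy-CI with weights summing to one and with the intervals \eqref{eq:normalCI} for $\tau^2=2\log(1/\eps)$. On every sample path, for all $T$ and all nonempty $A\subseteq[T]$, with $y=\log(9T/|A|)$,
\begin{equation}\label{eq:length}
\frac1{|A|}\sum_{t\in A}\Big(\frac{|I_t|}2\Big)^2\le(1+\tau^{-2})\big\{\tau^2+\log(1+\tau^2)+2y+4\log(1+y/2)\big\}.
\end{equation}
\begin{enumerate}
\item[(a)] For $N$ online rules, take $\pi_k=1/N$ and $\eps=\alpha/\{32+2\log(N/\alpha)\}$. Then $\E[\sup_T\FCP_k(T)]\le\alpha$ for all $k$ and $\theta$. For fixed $\alpha$, the average half-length over $[T]$ is at most $(1+o(1))\sqrt{2\log\log N}$ as $N\to\infty$, uniformly in $T$.
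\item[(b)] For a countably infinite list of online rules, take $\pi_k=1/\{k(k+1)\}$ and $\eps=\alpha$. The average half-length over $[T]$ is bounded by a constant that depends only on $\alpha$. For every $\theta$, almost surely, every listed rule that selects infinitely often has $\limsup_T\FCP_k(T)\le\alpha$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $r(\eps/j)^2=(1+\tau^{-2})\{\tau^2+\log(1+\tau^2)+2\log j\}$, so \eqref{eq:length} follows from \eqref{eq:geomean}. Taking $A=[T]$ and using the Cauchy--Schwarz inequality gives both statements about length, since $\tau^2=2\log\log N+O(1)$ in (a). In (a), the right side of \eqref{eq:fcr} equals $\alpha(C+\log2C)/(2C)\le\alpha$, where $C=16+\log(N/\alpha)$. The coverage statement in (b) follows from Theorem~\ref{thm:fcr} and countability.
\end{proof}

The set $A$ in \eqref{eq:length} may depend on the data, so the bound also applies to the intervals that a reader actually uses. If she selects $R$ of the first $T$, then in (a) their mean squared half-length is at most
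\[
(1+o(1))\{2\log(T/R)+2\log\log N\}.
\]
To leading order, the first term is what \citet{BY05} pay for her selection alone. The second term protects all the other readers.

The corollary also ends the cycle of discarding and readjusting described in the introduction. Suppose that the intervals pass through $D$ successive online filters, each taken from a catalog of $M$. There are at most $M^D$ composite rules, so it suffices to replace $\log\log N$ by $\log D+\log\log M$. No interval has to be revised.

Finally, suppose that a listed rule selects only intervals that determine the sign of $\theta_t$. A wrong sign is a failure of coverage, so \eqref{eq:fcr} bounds the false sign rate as well. This reduction, and its extension to other localizations, is the one used by \citet{WR19}. By \eqref{eq:levels}, all but at most $9T/\chi(j)$ of the first $T$ observations whose interval at level $\eps/j$ determines the sign receive a sign-determining interval.

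\begin{remark}\label{rem:horizon}
If only horizons $T\ge T_0$ matter for length, take $\pi_k=\min\{1,T_0/N\}$. Then $B\le T$, so \eqref{eq:length} still holds, while $\log(1/\pi_k)=\log_+(N/T_0)$ in \eqref{eq:fcr}. For $T_0\ge N$ the price of the list disappears. Some upper restriction on $T$ is therefore necessary for the online lower bound in Theorem~\ref{thm:main}.
\end{remark}

\section{Selections made with hindsight}\label{sec:offline}

An offline rule can use every other observation to decide whether $I_t$ is likely to miss, so there is no natural order in which to keep accounts. We argue by duality instead. Under a prior on the pair (parameter vector, rule), the identity of the rule carries at most $\log N$ nats of information about $\theta$. We show that this is too little to locate an error.

\begin{theorem}\label{thm:offline}
Consider the normal model with perturbation \eqref{eq:jitter}. Let $\alpha,\eta\in(0,1)$ and
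\[
r=\max\Big\{3,\ \Big(\frac83\log\frac{2+\eta^{-1}\log N}{\alpha}\Big)^{1/2}\Big\}.
\]
For every $T$ and every list of $N$ offline rules, there is a randomized offline procedure satisfying \eqref{eq:objective} for all $\theta\in\R^T$, with $\ell=(r+26/\alpha)/\sqrt{1-\eta}$.
\end{theorem}

\begin{proof}
Let $\mathcal H$ be the finite set of vectors $h$ of $T$ nonnegative integers whose average is at most $r+26/\alpha$. Action $h$ publishes the closed intervals $Y_t\pm h_t/\sqrt\Gamma$, which satisfy the length constraint. A randomized procedure based on $(\Gamma,Y)$ is a family $(\delta_h)_{h\in\mathcal H}$ of nonnegative functions in $L^\infty([1-\eta,1]\times\R^T)$ that sum to one. These families form a convex, weak-$*$ compact set. For fixed $(\theta,k)$, the pair $(\Gamma,Y)$ has a density, so $\FCR_k(T)$ is an affine and weak-$*$ continuous function of the procedure.

The minimax theorem of \citet{Fan53} gives $\min_u\sup_vF(u,v)=\sup_v\min_uF(u,v)$ whenever $u$ ranges over a compact convex subset of a Hausdorff topological vector space, $v$ ranges over a convex set, and $F$ is affine in each argument and continuous in $u$. It therefore suffices to fix a finitely supported prior on $(\theta,\kappa)\in\R^T\times[N]$ and to find a procedure with $\E[\FCP_\kappa(T)]\le\alpha$.

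For each $t$, condition on $\Gamma$ and $(Y_u)_{u\ne t}$. Apply Lemma~\ref{lem:onedim} below to the conditional law of $(\sqrt\Gamma\theta_t,\kappa)$, with the observation $\sqrt\Gamma Y_t$. This gives integers $H_t\ge r$ that are functions of $(\Gamma,Y)$ and satisfy $\E H_t\le r+13$, together with variables $\Delta_t\ge0$. Measurability is clear from the formulas in the proof of the lemma.

Suppose first that we publish $I_t=Y_t\pm H_t/\sqrt\Gamma$. The set selected by rule $\kappa$ is then a function of $(\Gamma,Y,\kappa)$, so
\begin{equation}\label{eq:maxpost}
\E[\FCP_\kappa(T)\mid\Gamma,Y,\kappa]\le\max_t\Pr\{\theta_t\notin I_t\mid\Gamma,Y,\kappa\}\le e^{-3r^2/8}\Big(1+\sum_t\Delta_t\Big).
\end{equation}
Use a subscript $\gamma$ for quantities computed given $\Gamma=\gamma$. The lemma gives $\E_\gamma\sum_t\Delta_t\le\gamma D(\gamma)/4$, where
\[
D(\gamma)=\E_\gamma\big\|\E_\gamma[\theta\mid Y,\kappa]-\E_\gamma[\theta\mid Y]\big\|^2
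=\E_\gamma\big\|\theta-\E_\gamma[\theta\mid Y]\big\|^2-\E_\gamma\big\|\theta-\E_\gamma[\theta\mid Y,\kappa]\big\|^2.
\]
Write $\mathrm{MI}$ for mutual information in nats. The identity of \citet{GSV05} states that, for any prior with finite second moment,
\[
\frac{d}{d\gamma}\mathrm{MI}_\gamma(\theta;Y)=\frac12\E_\gamma\big\|\theta-\E_\gamma[\theta\mid Y]\big\|^2.
\]
Since $Y$ and $\kappa$ are independent given $\theta$, we have $\mathrm{MI}_\gamma(\kappa;Y)=\mathrm{MI}_\gamma(\theta;Y)-\mathrm{MI}_\gamma(\theta;Y\mid\kappa)$. Applying the identity with and without conditioning on $\kappa$ shows that the derivative of this quantity is $D(\gamma)/2$. The quantity itself lies in $[0,\log N]$, so $\int_{1-\eta}^1D(\gamma)\,d\gamma\le2\log N$. Hence $\E\sum_t\Delta_t\le(\log N)/(2\eta)$. By the choice of $r$, the right side of \eqref{eq:maxpost} has expectation at most $\alpha/2$.

Markov's inequality, applied to the average of $H_t-r$, shows that $(H_1,\dots,H_T)\notin\mathcal H$ with probability at most $\alpha/2$. On that event take the action $h=0$ instead. The resulting procedure uses only actions in $\mathcal H$ and has $\E[\FCP_\kappa(T)]\le\alpha$.
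\end{proof}

The constant $8/3$ comes from the following one-dimensional lemma. Roughly, it says that side information cannot move posterior mass into the far tails without also moving the posterior mean at nearby observations.

\begin{lemma}\label{lem:onedim}
Let $(\vartheta,\kappa)$ have finite support in $\R\times[N]$, let $Y=\vartheta+Z$ with $Z$ an independent standard normal, and let $r\ge3$. There are an integer-valued function $h(y)\ge r$ and a variable $\Delta=\Delta(Y,\kappa)\ge0$ such that $\E h(Y)\le r+13$,
\[
\Pr\{|\vartheta-Y|\ge h(Y)\mid Y,\kappa\}\le e^{-3r^2/8}(1+\Delta),
\qquad
\E\Delta\le\tfrac14\E\big(\E[\vartheta\mid Y,\kappa]-\E[\vartheta\mid Y]\big)^2.
\]
\end{lemma}

\begin{proof}
For each $k$ of positive probability let $\mu_k=\Pr\{\vartheta\in\cdot\,,\kappa=k\}$ and $f_k=\mu_k*\varphi$. Then $f=\sum_kf_k$ is the density of $Y$. Put $g_k=\sqrt{f_k/f}$ and $e_k=f\,(g_k')^2$. Differentiation gives $\E[\vartheta\mid Y=y]=y+f'(y)/f(y)$, and the same formula holds given $\kappa=k$ with $f_k$ in place of $f$. Therefore
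\begin{equation}\label{eq:fisher}
\sum_k\int e_k=\frac14\sum_k\int f_k\Big(\frac{f_k'}{f_k}-\frac{f'}f\Big)^2=\frac14\E\big(\E[\vartheta\mid Y,\kappa]-\E[\vartheta\mid Y]\big)^2.
\end{equation}

\emph{The half-length.} Define
\[
\Lambda(y)=\sum_{j\in\mathbb Z}\frac{f(y+j)}{(1+j^2)f(y)}\ge1,\qquad
a(y)=\frac{|f'(y)|}{f(y)}+\sqrt{\log\Lambda(y)},\qquad
h(y)=\lceil r+4a(y)+4\rceil.
\]
We have $\E\Lambda(Y)=\sum_j(1+j^2)^{-1}<4$ and $f'(Y)/f(Y)=-\E[Z\mid Y]$. So $\E a(Y)\le\sqrt{2/\pi}+\sqrt{\log4}<2$, and $\E h(Y)\le r+13$.

Fix $y$, and write $a=a(y)$ and $A=a+1$. For real $s\ge0$ and integers $j\ge1$,
\begin{equation}\label{eq:envelope}
f(y+s)\ge e^{-(s+a)^2/2}f(y),\qquad f(y+j)\le e^{j+a^2}f(y).
\end{equation}
The first bound is Jensen's inequality applied to $f(y+s)/f(y)=\E[e^{s(\vartheta-y)-s^2/2}\mid Y=y]$. The second follows from the definition of $\Lambda$ and from $1+j^2\le e^j$.

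\emph{One distant cell.} Let $C_j=[y+j,y+j+1)$ for an integer $j\ge1$. Let $y'$ be the first point of $[y,y+j]$ at which $f$ equals $e^{-j^2/8}f(y)$, and put $y'=y+j$ if there is no such point. We claim that
\begin{equation}\label{eq:cell}
\mu_k(C_j)\le\sqrt{2\pi}\,e^{Aj+A^2}f(y)\,g_k(y')^2.
\end{equation}
If such a point exists, \eqref{eq:envelope} forces $y'-y\ge j/2-a$, so all of $C_j$ lies within $j/2+A$ of $y'$. Then
\[
\varphi(j/2+A)\,\mu_k(C_j)\le f_k(y')=e^{-j^2/8}f(y)\,g_k(y')^2,
\]
which implies \eqref{eq:cell}. Otherwise all of $C_j$ lies within $1$ of $y'$, and $\varphi(1)\mu_k(C_j)\le f_k(y')\le e^{j+a^2}f(y)g_k(y')^2$. This also implies \eqref{eq:cell}.

In both cases $f\ge e^{-j^2/8}f(y)$ throughout $[y,y']$. The Cauchy--Schwarz inequality therefore gives
\[
f(y)\,g_k(y')^2\le2f(y)g_k(y)^2+2f(y)\Big(\int_y^{y'}g_k'\Big)^2\le2f_k(y)+2j\,e^{j^2/8}\int_y^{y+j}e_k.
\]
Combining this with \eqref{eq:cell},
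\begin{equation}\label{eq:cellpost}
f_k(y)\Pr\{\vartheta\in C_j\mid Y=y,\kappa=k\}\le\varphi(j)\mu_k(C_j)\le2e^{-3j^2/8+Aj+A^2}\Big(f_k(y)+j\int_y^{y+j}e_k\Big).
\end{equation}

\emph{Summing over cells.} If $j\ge h(y)$, then $j\ge7$ and $v=j-4A\ge r\ge3$. Since $A\ge1$,
\[
\tfrac38j^2-Aj-A^2=\tfrac38v^2+2Av+A^2\ge\tfrac38r^2+v+4A=\tfrac38r^2+j.
\]
Sum \eqref{eq:cellpost} over $j\ge h(y)$, and add the mirror-image bounds for the cells to the left of $y$. Since $4\sum_{j\ge7}e^{-j}<1$, we obtain the required posterior bound with
\[
\Delta(y,k)=\frac2{f_k(y)}\sum_{j\ge7}je^{-j}\int_{y-j}^{y+j}e_k.
\]
Finally, $\E\Delta=\big(4\sum_{j\ge7}j^2e^{-j}\big)\sum_k\int e_k$. The factor in parentheses is below one, so \eqref{eq:fisher} completes the proof.
\end{proof}

\section{Lower bounds}\label{sec:lower}

A list of $N$ online rules can contain a correct guess of nearly $\log N$ parameters on a grid, and the rule with the correct guess can select exactly the errors among them. A rule with hindsight does better. It reads most of the parameters from the data and needs its guess only to repair the misreadings. In this way it can know nearly $(\log N)^{4/3}$ parameters. The coloring used for the repair is a standard device in coding with side information \citep{Wit76}.

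\begin{theorem}\label{thm:lower}
In the normal model, fix $\alpha\in(0,1)$. Let $N\to\infty$ with $(\log N)^2\le T\le\sqrt N$, and let $\eta\to0$, where $\eta=0$ is allowed. Then
\[
\ell_{\rm on}(N,T)\ge(1-o(1))\sqrt{2\log\log N},\qquad
\ell_{\rm off}(N,T,\eta)\ge(1-o(1))\sqrt{\tfrac83\log\log N}.
\]
\end{theorem}

\begin{proof}
Write $L=\log N$ and fix $0<\delta<(1-\alpha)/3$. In each case we choose an integer $n\to\infty$ with $n\le T$ and a spacing $d\ge1$. We draw the $\theta_t$ independently and uniformly from the grid $\{d,2d,\dots,nd\}$, and take $E_1,\dots,E_T$ from Lemma~\ref{lem:sampler} below. Since $\sum_j\varphi(x-jd)\le2$ for all $x$, a grid point within distance $s$ of $X_t$ has posterior probability at least $\varphi(s)/2$. The perturbation and the procedure's random numbers do not change this posterior.

For each case we construct at most $N$ rules for which FCR control implies
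\begin{equation}\label{eq:forced}
\min_j\Pr\{\theta_t\in I_t\text{ for all }t\in E_j\}\ge1-\alpha-o(1).
\end{equation}
We then show that a procedure whose intervals are too short, along any subsequence of $N$, has $\Pr(\mathcal A_u)\to1$ in Lemma~\ref{lem:sampler} for some $u$ with $nu\to\infty$. The lemma and \eqref{eq:forced} then give $1-\alpha\le\delta$, a contradiction.

\emph{Online rules.} Take $d=1$ and $n=\lfloor L/(2\log L)\rfloor$. For each $j$ and each vector $c$ of grid values indexed by $E_j$, include the rule that selects $t$ when $t\in E_j$ and $c_t\notin I_t$. There are $Tn^n\le N$ such rules. When $c$ agrees with $\theta$ on $E_j$, the FCP of this rule is the indicator that some interval in $E_j$ misses. This proves \eqref{eq:forced}.

Let $\beta=\sqrt{2\log n}$, and suppose that the average half-length is at most $(1-3\delta)\beta$. Then at least $2\delta T$ intervals have half-length at most $(1-\delta)\beta$. By Markov's inequality, with probability tending to one, at most $\delta T$ observations lie outside $[\beta+1,n-\beta]$. At least $\delta T$ of the short intervals then have $X_t$ inside this range. For each of them, and for large $N$, the closed window $X_t\pm\{(1-\delta)\beta+1\}$ lies in $[1,n]$ and contains more integers than $I_t$ does. So $I_t$ misses with posterior probability at least $u=\varphi((1-\delta)\beta+1)/2$, and $nu\to\infty$. This is the required contradiction. Hence $\ell_{\rm on}\ge(1-3\delta)\beta$ for large $N$, where $\beta\sim\sqrt{2\log L}$.

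\emph{Offline rules.} Take
\[
n=\lfloor L^{4(1-\delta)/3}\rfloor,\qquad d^2=\tfrac83(1-2\delta)\log L,\qquad q=\lfloor L/(8\log n)\rfloor.
\]
Call a vector of $n$ grid values a word. A Hamming ball of radius $2q$ contains at most $(n^2)^{2q}\le\sqrt N$ words. Greedy coloring therefore assigns at most $\sqrt N$ colors to the words in such a way that distinct words at distance at most $2q$ have different colors.

For each $j$ and each color, include the following rule. Round $(Y_t)_{t\in E_j}$ to the grid, and look for a word $c$ of that color within Hamming distance $q$ of the result. There is at most one. If it exists, select those $t\in E_j$ with $c_t\notin I_t$, and otherwise select nothing. There are at most $T\sqrt N\le N$ such rules.

For every $\theta$ on the grid, a coordinate is rounded incorrectly with probability at most $2e^{-(1-\eta)d^2/8}$. The expected number of rounding errors in $E_j$ is thus at most
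\[
2n\,e^{-(1-\eta)d^2/8}=L^{1-2\delta/3+o(1)}=o(q).
\]
So, with probability $1-o(1)$ uniformly in $j$ and $\theta$, the rule that carries the color of $(\theta_t)_{t\in E_j}$ recovers this word. It then selects exactly the intervals in $E_j$ that miss. This proves \eqref{eq:forced}.

Suppose that the average half-length is at most $(1-3\delta)d$. Then at least $3\delta T$ intervals have length less than $2d$. By Markov's inequality, with probability tending to one, all but $\delta T$ indices have $|X_t-\theta_t|\le\sqrt d$ and $\theta_t\notin\{d,nd\}$. For an index with all three properties, $I_t$ omits one of the grid points $\theta_t\pm d$, and that point lies within $d+\sqrt d$ of $X_t$. So $I_t$ misses with posterior probability at least $u=\varphi(d+\sqrt d)/2$, and $nu=L^{4\delta/3-o(1)}\to\infty$. This is again a contradiction, so $\ell_{\rm off}\ge(1-3\delta)d$ for large $N$.

Letting $\delta\downarrow0$ proves both bounds.
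\end{proof}

The last lemma uses overlapping sets, so that a procedure cannot save length by giving up on a small fraction of them.

\begin{lemma}\label{lem:sampler}
Let $\delta\in(0,1)$ and $3/\delta^3\le n\le T$. There are sets $E_1,\dots,E_T\subseteq[T]$ of size $n$ with the following property. Suppose that $\theta_1,\dots,\theta_T$ are independent given a $\sigma$-field $\mathcal D$ that determines $I_1,\dots,I_T$. Let $\mathcal A_u$ be the event that $\Pr\{\theta_t\notin I_t\mid\mathcal D\}\ge u$ for at least $\delta T$ indices $t$. Then
\[
\frac1T\sum_{j\le T}\Pr\{\theta_t\in I_t\text{ for all }t\in E_j\}\le\Pr(\mathcal A_u^c)+\delta+e^{-\delta nu/2}.
\]
\end{lemma}

\begin{proof}
Choose the sets independently and uniformly among subsets of size $n$. Fix $A\subseteq[T]$ with $|A|\ge\delta T$, and call $E_j$ deficient if $|E_j\cap A|<\delta n/2$. By the inequality of \citet{Hoeffding63} for sampling without replacement, this has probability at most $e^{-\delta^2n/2}$. The probability that some such $A$ has more than $\delta T$ deficient sets is therefore at most $4^Te^{-\delta^3nT/2}<1$. Fix sets for which this does not happen.

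On $\mathcal A_u$, let $A$ consist of the indices whose conditional probability of a miss is at least $u$. By conditional independence, a set that is not deficient is entirely covered with conditional probability at most $e^{-\delta nu/2}$. Average over $j$ and take expectations.
\end{proof}

\section{Discussion}\label{sec:discussion}

For independent normal means, a statistician does not need to know how her intervals will be selected. It is enough to know a list that contains the rule, and the price of the list is doubly logarithmic in its size. In the long-run sense of Corollary~\ref{cor:normal}(b), the list may even consist of all online rules given by finite programs that always halt. In that case the procedure is a mathematical construction rather than a usable algorithm.

Our finite-sample constants have not been tuned, and we report no simulations. At $\alpha=0.1$, Corollary~\ref{cor:normal}(a) guarantees an average half-length below $5$ for $N=10^6$ and below $5.6$ for $N=2^{1000}$. The growth is very slow, but the starting value is well above the unadjusted $1.645$. A direct implementation also keeps one wealth for each rule. Lists with structure, such as families of thresholds, may permit shorter intervals and less computation.

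Two mathematical questions remain. First, the offline upper bound needs the perturbation \eqref{eq:jitter}, because the information identity controls $D(\gamma)$ only on average over $\gamma$. For offline rules that see the raw observations, our lower bound still holds, but we do not know whether order $\sqrt{\log\log N}$ is attainable. Second, all of our upper bounds use independent observations. Methods based on e-values handle one selection under arbitrary dependence, and the price of serving $N$ selections in that setting is not settled here.

\begin{thebibliography}{99}

\bibitem[Benjamini and Yekutieli(2005)]{BY05}
Benjamini, Y. and Yekutieli, D. (2005). False discovery rate-adjusted multiple confidence intervals for selected parameters. \emph{J. Amer. Statist. Assoc.} 100, 71--81.

\bibitem[Berk et~al.(2013)]{Berk13}
Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference. \emph{Ann. Statist.} 41, 802--837.

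\bibitem[Dawid(1994)]{Dawid94}
Dawid, A.~P. (1994). Selection paradoxes of Bayesian inference. In \emph{Multivariate Analysis and Its Applications}, IMS Lecture Notes 24, 211--220.

\bibitem[Fan(1953)]{Fan53}
Fan, K. (1953). Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA} 39, 42--47.

\bibitem[Fithian et~al.(2014)]{FST14}
Fithian, W., Sun, D. and Taylor, J. (2014). Optimal inference after model selection. arXiv:1410.2597.

\bibitem[Foster(1999)]{Foster99}
Foster, D.~P. (1999). A proof of calibration via Blackwell's approachability theorem. \emph{Games Econom. Behav.} 29, 73--78.

\bibitem[Foster and Stine(2008)]{FS08}
Foster, D.~P. and Stine, R.~A. (2008). $\alpha$-investing: a procedure for sequential control of expected false discoveries. \emph{J. R. Stat. Soc. B} 70, 429--444.

\bibitem[Freund et~al.(1997)]{FSSW97}
Freund, Y., Schapire, R.~E., Singer, Y. and Warmuth, M.~K. (1997). Using and combining predictors that specialize. \emph{Proc. 29th ACM Symposium on Theory of Computing}, 334--343.

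\bibitem[Guo et~al.(2005)]{GSV05}
Guo, D., Shamai, S. and Verd\'u, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} 51, 1261--1282.

\bibitem[Gupta et~al.(2021)]{Gupta21}
Gupta, V., Jung, C., Noarov, G., Pai, M.~M. and Roth, A. (2021). Online multivalid learning: means, moments, and prediction intervals. arXiv:2101.01739.

\bibitem[Hoeffding(1963)]{Hoeffding63}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

\bibitem[Humbert et~al.(2025)]{Humbert25}
Humbert, P., Gazin, U., Heller, R. and Roquain, E. (2025). Online selective conformal inference: adaptive scores, convergence rates and optimality. arXiv:2508.10336.

\bibitem[Katsevich et~al.(2023)]{KSB23}
Katsevich, E., Sabatti, C. and Bogomolov, M. (2023). Filtering the rejection set while preserving false discovery rate control. \emph{J. Amer. Statist. Assoc.} 118, 165--176.

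\bibitem[Montanari(2008)]{Montanari08}
Montanari, A. (2008). Estimating random variables from random sparse observations. \emph{European Trans. Telecommunications} 19, 385--403.

\bibitem[Ramdas(2026)]{R26}
Ramdas, A. (2026). The stable false discovery rate. arXiv:2611.19585.

\bibitem[Robbins(1970)]{Robbins70}
Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. \emph{Ann. Math. Statist.} 41, 1397--1409.

\bibitem[Tian and Taylor(2018)]{TT18}
Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. \emph{Ann. Statist.} 46, 679--710.

\bibitem[Weinstein et~al.(2013)]{WFB13}
Weinstein, A., Fithian, W. and Benjamini, Y. (2013). Selection adjusted confidence intervals with more power to determine the sign. \emph{J. Amer. Statist. Assoc.} 108, 165--176.

\bibitem[Weinstein and Ramdas(2019)]{WR19}
Weinstein, A. and Ramdas, A. (2019). Online control of the false coverage rate and false sign rate. arXiv:1905.01059.

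\bibitem[Witsenhausen(1976)]{Wit76}
Witsenhausen, H.~S. (1976). The zero-error side information problem and chromatic numbers. \emph{IEEE Trans. Inform. Theory} 22, 592--593.

\bibitem[Xu and Ramdas(2022)]{XR22}
Xu, Z. and Ramdas, A. (2022). Dynamic algorithms for online multiple testing. \emph{Proc. Mathematical and Scientific Machine Learning}.

\bibitem[Xu and Ramdas(2023)]{XR23}
Xu, Z. and Ramdas, A. (2023). Online multiple testing with e-values. arXiv:2311.06412.

\bibitem[Xu et~al.(2022)]{XWR22}
Xu, Z., Wang, R. and Ramdas, A. (2022). Post-selection inference for e-value based confidence intervals. arXiv:2203.12572.

\bibitem[Zrnic and Fithian(2022)]{ZF22}
Zrnic, T. and Fithian, W. (2022). Locally simultaneous inference. arXiv:2212.09009.

\end{thebibliography}

\end{document}
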